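# The Price of Unused Labels in Partial Label Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how learning from partial labels is affected by outputs that occur in no label set. For softmax regression on a single input, we show that such outputs can change the training time from linear to nearly exponential. Suppose that there are $m$ outputs, that $D\approx\alpha m$ of them are distractors, each accompanying the true label in a fraction $\rho$ of the samples, and that the initial logits are independent $N(0,\sigma^2)$ variables. We prove a sharp threshold at
$$\sigma\sqrt{2\log D}=-\log\big(1-(1-\rho)^{1-\alpha}\big).$$
Below it, gradient descent on the negative log likelihood identifies the true label in $O(D)$ steps. Above it, $\exp(m^{1-o(1)})$ steps are necessary, even if a teacher who knows the true label selects and reweights the samples at every step. The Libra-loss needs $O(D\sqrt{\log m})$ steps on either side.

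**Keywords:** partial label learning, softmax, initialization, phase transition

## 1 Introduction

In *Partial Label Learning* (PLL), each training input comes with a set $Y$ of candidates that contains its true label (Jin and Ghahramani, 2002; Cour et al., 2011). The standard objective is the NLL-loss $-\log p(Y)$, where $p(Y)$ is the predicted probability of the set.

Zombori et al. (2023) proved that, on a single sample, gradient descent on this loss hands all the probability to the candidate that started highest. They designed the Libra-loss to remove this winner-take-all bias. One sample cannot reveal the true label, so their theorem does not measure the harm the bias does when the data can reveal it. One of their simulations suggests that the harm depends on labels that are absent from the data.

**Example 1 (Two samples).** One input appears with the label sets $\{A,B\}$ and $\{A,C\}$, so the true label is $A$. Zombori et al. (2023, Section 4.4) start a small network with a preference for $B$ and $C$ and train it with the NLL-loss. With $m=3$ outputs it finds $A$. With $m=10$ it fails in a fifth of the runs, and with $m=100$ it fails in all of them. The data are the same in all three cases.

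This leads to our question: *how much training time do unused labels cost, and can a better choice of samples or sample weights avoid the cost?*

For softmax regression we determine the exponential rate in Example 1. If the logits of $B$ and $C$ start at $2$ and all others at $0$, gradient flow needs time $(2-2e^{-2})^{m/2}$, up to polynomial factors. This expression is about $15$ for $m=10$ and about $8\cdot10^{11}$ for $m=100$. Our main result shows that the effect also occurs from ordinary random initializations.

**Example 2 (Padding the output layer).** Take $D$ distractors, each present in $90\%$ of the label sets, and Gaussian initial logits with standard deviation $1/\sqrt{2\log D}$. Let $D\to\infty$. If $15\%$ of the outputs are unused, the NLL-loss finds the true label in $O(D)$ steps. If $25\%$ are unused, it needs $\exp(D^{1-o(1)})$ steps on the same samples.

**Contributions.**

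- We give a linear identity for the quantities $e^{-z_i}$, where $z$ is the logit vector. It holds for every weighting of the samples, with a total discretization error bounded independently of $m$ (Lemma 4).
- We show that Example 1 takes exponential time exactly when $1/p_A>1/p_B+1/p_C$ at initialization, and we find the exponent (Theorem 5).
- We prove a sharp threshold between linear and nearly exponential time under random initialization (Theorem 6). The lower bound holds simultaneously for all sample orders, all bounded nonnegative sample weights, and a broad class of losses that depend only on $p(Y)$.
- We deduce a nearly exponential separation between these methods and the Libra-loss (Corollary 9).

**Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, and Section 5 lists what remains open. Full proofs are in the appendices.

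## 2 Related work

**Partial Label Learning.** Feng et al. (2020) study the statistical consistency of the NLL-loss and of the related RC-loss. Guu et al. (2017) describe the rich-get-richer behaviour of the NLL-loss in semantic parsing. The Libra-loss, Example 1 and our distractor model come from Zombori et al. (2023). They also suggest that large distractor pools hurt because some distractor is likely to start far ahead of the true label. The factor $\sqrt{2\log D}$ in our threshold makes this suggestion quantitative. We know of no earlier superpolynomial lower bound on the training time of these losses in their model.

**Winner-take-all dynamics.** Sinha et al. (2026) and Hou et al. (2026) analyse the amplification of probability ratios in reinforcement learning and propose corrections. They study diversity under a fixed reward. We study the time needed to combine the evidence from different label sets.

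**Slow softmax optimization.** Mei et al. (2020) show that softmax policy gradient is sensitive to initialization, and Mei and Osband (2026) study faster escape from suboptimal corners. Li et al. (2021) construct Markov decision processes on which convergence takes at least exponential time in the effective horizon.

The closest result is due to Lattimore (2026). In a diffusion model of a bandit with two nearly tied good arms, he shows that reward noise can select the wrong one. A number of bad arms logarithmic in the horizon then suffices for linear regret. Thus the idea that many bad outputs sustain an exponentially long trap is already present in his work, which also uses the conserved sum of logits and the variable $e^{-z_i}$.

These lower bounds concern a fixed algorithm on a constructed instance or initialization. Ours holds with probability tending to one, for discrete steps, and for all adaptive sample weightings at once. It also identifies the exact point at which the trap appears.

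**Mathematical tools.** Conservation laws of gradient flows are studied systematically by Marcotte et al. (2023). Passing to $e^{-z_i}$ is an instance of the correspondence between reparameterized gradient flow and mirror flow (Amid and Warmuth, 2020). To handle all weightings together we use Maurey's sampling argument (Pisier, 1981). The transition resembles Bose–Einstein condensation in rich-get-richer networks (Bianconi and Barabási, 2001).

## 3 Preliminaries and Problem Statement

There are $m$ labels and $n$ samples $(x,Y_1),\dots,(x,Y_n)$ with a common input $x$ of unit norm. Every $Y_j$ contains the true label $\star$. The *pool* is $P=\bigcup_jY_j\setminus\{\star\}$, and $D=|P|$. The remaining $m-D-1$ labels are *unused* and form the set $V$.

The model is softmax regression:
$$z=\theta x,\qquad Z=\sum_ie^{z_i},\qquad p_i=e^{z_i}/Z,\qquad p(Y)=\sum_{i\in Y}p_i .$$
Since $\|x\|=1$, a gradient step on $\theta$ induces the gradient step on $z$ with the same learning rate, so we work with $z$. Orthogonal inputs do not interact. The setting therefore also describes one class of a dataset with orthogonal inputs, in which a label unused for one class may be needed for another.

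**Definition 1 (Identification time).** $T$ is the infimum of the times at which $p_\star>p_i$ for all $i\ne\star$.

**Definition 2 (Mass update).** A *mass update of size at most $\lambda$* replaces $z$ by $z+r$, where
$$r=\sum_jw_j\nabla_z\log p(Y_j),\qquad w_j\ge0,\qquad W:=\sum_jw_j\le\lambda .$$
In coordinates,
$$r_i=p_i\Big(\sum_{j:\,i\in Y_j}\frac{w_j}{p(Y_j)}-W\Big).\tag{1}$$
The weights may change arbitrarily from step to step, and may depend on $\star$ and on the initialization.

Gradient descent on the NLL-loss has $w_j=\lambda/n$. By *stochastic gradient descent* we mean any random weights with $W=\lambda$ and $\mathbb E[w_j\mid\text{past}]=\lambda/n$. This covers uniformly sampled minibatches of any size, including the full batch.

A gradient step on a loss $\varphi(p(Y))$ is a mass update whenever $-q\varphi'(q)$ is nonnegative and bounded on $(0,1)$. Examples are the expected error $1-q$ and the probability $(1-q)^k$ of failing in $k$ attempts. The RC-loss is also covered, because its update is half that of the NLL-loss.

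The bracket in (1) is nonnegative for $i=\star$ and is largest there. Hence, once $\star$ is the most probable label, it remains so under all mass updates.

**Definition 3 (Regular datasets).** Let $\alpha\in[0,1)$ and $\rho\in(0,1)$. A sequence of datasets with $m\to\infty$ is *$(\alpha,\rho)$-regular* if $D/m\to\alpha$, $D\ge m^{\Omega(1)}$, $n\le m^{O(1)}$, and, uniformly in $i\in P$ and in $j$,
$$|\{j':i\in Y_{j'}\}|=(\rho+o(1))n,\qquad |Y_j|=(\rho+o(1))D .$$

Here $\alpha$ and $\rho$ are the pool fraction $r_{Dpool}$ and the co-occurrence fraction $r_{Docc}$ of Zombori et al. (2023, Section 6.2). If each pool label enters each set independently with probability $\rho$ and $n/\log m\to\infty$, Hoeffding's inequality gives both displayed conditions with high probability.

Throughout, "with high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. The dataset is fixed before the initialization is drawn, $\lambda>0$ is an arbitrary constant, and $\Delta$ denotes the change in one step.

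## 4 The cost of unused labels

### 4.1 A Linear Identity for Mass Updates

Call $c_i=e^{-z_i}$ the *cost* of label $i$, so that the most probable label is the cheapest. We use the following quantities, where $\tau$ and the $u_j$ start at zero.

| Symbol | Definition |
|---|---|
| $X_i$ | initial cost $e^{-z_i(0)}$ |
| $S_j$ | $Z\,p(Y_j)=\sum_{i\in Y_j}1/c_i$ |
| $\tau$ | *clock*, with $\Delta\tau=W/Z$ |
| $u_j$, $U$ | $\Delta u_j=w_j/S_j$, and $U=\sum_ju_j$ |
| $s_i$ | *discount* $\sum_{j:\,i\in Y_j}u_j-\tau$ |

In particular $s_\star=U-\tau$, and $s_i=-\tau$ for unused labels.

**Lemma 4 (Cost identity).** *Let $K=\lambda e^\lambda$. Along any sequence of mass updates of size at most $\lambda$:*

1. *$\sum_iz_i$ is constant.*
2. *$c_i=X_i-s_i+\xi_i$, where $\xi_i\ge0$ and $\sum_i\xi_i\le KU$. In each step, $\Delta\xi_i\le\frac12e^\lambda|r_i|\,\Delta U$.*
3. *$\tau\le U\le\tau+(1+\lambda)X_\star$.*

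*For the continuous flow $\dot z=r$, with $\dot\tau=W/Z$ and $\dot u_j=w_j/S_j$, statement 1 holds and $c_i=X_i-s_i$ exactly.*

The lemma shows how unused labels act. When the clock advances by a constant, each unused logit falls by a constant. The sum of the logits is fixed, so the other labels gain a total of order $|V|$. If only a few labels receive this gain, then $Z$ becomes exponentially large and the clock almost stops.

### 4.2 Two Samples

**Theorem 5 (Exact rate).** *In Example 1, fix $X_A,X_B,X_C>0$ and start the $m-3$ unused logits at zero. Put $a=X_A-X_B-X_C$ and $a_+=\max(a,0)$. The gradient flow of the average NLL-loss satisfies*
$$\log(1+T)=\frac m2\log(1+a_+)+O(\log m).$$
*The lower bound also holds for the flow with any time-dependent weights $w_1,w_2\ge0$ satisfying $w_1+w_2\le1$.*

The condition $a>0$ says that $1/p_A>1/p_B+1/p_C$ at initialization. The flow always finds $A$ eventually, so in this model what looks like a bad local optimum is an exponentially long plateau. Lemma 4 and Theorem 5 are proved in Appendix A.

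### 4.3 The Threshold under Random Initialization

Define
$$b_c=1-(1-\rho)^{1-\alpha},\qquad \kappa_c=\log(1/b_c).$$

**Theorem 6 (Sharp threshold).** *Consider $(\alpha,\rho)$-regular datasets. Let the initial logits be independent $N(0,\sigma^2)$ variables, where $\sigma=\sigma_m$ is bounded, and put $\kappa_m=\sigma\sqrt{2\log D}$.*

*(a) If $\limsup\kappa_m<\kappa_c$, then stochastic gradient descent on the NLL-loss has $T=O(D)$ w.h.p.*

*(b) If $\liminf\kappa_m>\kappa_c$, then for each $\delta>0$ the following holds w.h.p. over the initialization: every sequence of mass updates of size at most $\lambda$ has $T\ge\exp(m^{1-\delta})$.*

Every fixed $\sigma>0$, however small, falls under (b).

*Proof sketch.* Near the threshold, most initial costs are close to $1$, while the cheapest pool labels cost about $b=e^{-\kappa_m}$. Suppose first that the $u_j$ are equal. Then all pool labels receive approximately the discount $s=\rho U-\tau$, and conservation of the logit sum gives
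$$(1-s)^\alpha(1+\tau)^{1-\alpha}\approx1 .$$
The cost of the true label is about $1+\tau-U$. It reaches zero when $1-s=(1-\rho)(1+\tau)$, which by the displayed relation means $s=b_c$.

If $b>b_c$, the true label gets there first. If $b<b_c$, the discount stalls at $b$, because costs must stay positive. The bulk of the pool then stops gaining, and any further loss of the unused logits goes to a few distractors.

A teacher could try to spread this gain by choosing unequal $u_j$. We show that any discount vector that brings many costs close to zero would also make many costs negative. A union bound over a small net of discount vectors then covers all teachers at once. Appendices B and C give the proofs.

For fixed data and a fixed initialization scale, Theorem 6 tells us how many unused labels can be tolerated.

**Corollary 7 (Critical fraction of unused labels).** *Suppose that $\kappa_m\to\kappa\in(\log(1/\rho),\infty)$, and let*
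$$f_c=\frac{\log(1-e^{-\kappa})}{\log(1-\rho)}\in(0,1).$$
*Conclusion (a) holds if the unused fraction $1-\alpha$ is below $f_c$, and conclusion (b) holds if it is above $f_c$.*

Indeed, $\kappa>\kappa_c$ is equivalent to $(1-\rho)^{1-\alpha}<1-e^{-\kappa}$, and likewise with both inequalities reversed. In Example 2 we have $\rho=0.9$ and $\kappa=1$, so $f_c\approx0.199$.

### 4.4 Comparing NLL-loss and Libra-loss

The Libra-loss of a label set $Y$ is
$$\log\big(1-p(Y)\big)-\frac1{|Y|}\sum_{i\in Y}\log p_i .$$
In several experiments Zombori et al. (2023) multiply it by the weight $1-p(Y)$, which is not differentiated. We call this the *damped* Libra-loss.

**Theorem 8 (Bounds for every initialization).** *Suppose that $|z_i(0)|\le B$ for all $i$, that $|Y_j|\le k<m$ for all $j$, and that every $i\ne\star$ is missing from at least $\omega n$ label sets, where $0<\omega\le1$. Full-batch gradient descent with learning rate $\lambda$ satisfies:*

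1. *$T\le(m/\lambda)\,(Ce^{2B}/\omega)^m$ for the NLL-loss, where $C$ depends only on $\lambda$;*
2. *$T\le1+2Bk/(\lambda\omega)$ for the Libra-loss;*
3. *$T\le m\big(1+2Bkm/(\lambda\omega)\big)$ for the damped Libra-loss.*

The proof is in Appendix D. In the setting of Theorem 6 we may take $B=2\sigma\sqrt{\log m}$ w.h.p., $k=D+1$ and $\omega=1-\rho-o(1)$. This gives the separation.

**Corollary 9 (Separation).** *Under the hypotheses of Theorem 6(b), full-batch gradient descent on the NLL-loss satisfies $\log\log T/\log m\to1$ in probability. On the same data and from the same initialization, the Libra-loss has $T=O(D\sqrt{\log m})$ w.h.p., and the damped Libra-loss has $T\le m^{O(1)}$ w.h.p.*

## 5 Conclusion

Labels that never occur in the data can decide whether the NLL-loss finds the true label in linear or in nearly exponential time. Above the threshold no choice of samples or bounded nonnegative weights helps, while changing the loss does. Several questions remain.

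**Richer models.** Our theorems concern softmax regression with a common input, and we report no experiments. For small pools ($\alpha=0$) the critical scale is $\log(1/\rho)/\sqrt{2\log D}$. It decreases in both $\rho$ and $D$, in line with the trends that Zombori et al. observe in deep networks. We have not proved that the same mechanism operates there. The increase of $\kappa_c$ with $\alpha$ is a separate effect, which they do not report.

**Other optimizers.** Definition 2 does not cover momentum, weight decay, coordinatewise adaptive methods or unbounded learning rates.

**Finer asymptotics.** We have not determined the behaviour when $\kappa_m\to\kappa_c$, or the factor $m^{o(1)}$ in $\log T$.

## Appendix A. The Cost Identity and the Two-Sample Theorem

**Proof of Lemma 4.** Each vector $\nabla_z\log p(Y_j)$ is the difference of the probability vectors $p(\cdot\mid Y_j)$ and $p$. Hence
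$$\sum_ir_i=0,\qquad|r_i|\le\lambda,\qquad\sum_i|r_i|\le2\lambda .$$
The first relation proves statement 1.

Since $c_ip_i=1/Z$, equation (1) gives $c_ir_i=\Delta s_i$. Since $S_j\le Z$, we have $\Delta\tau\le\Delta U$, and therefore $|\Delta s_i|\le\Delta U$. The new cost is
$$c_ie^{-r_i}=c_i-\Delta s_i+c_i\big(e^{-r_i}-1+r_i\big).$$
Define $\Delta\xi_i$ to be the last term, with $\xi_i(0)=0$. Taylor's theorem gives
$$0\le\Delta\xi_i\le\tfrac12e^\lambda c_ir_i^2\le\tfrac12e^\lambda|r_i|\,\Delta U .$$
Summing over labels and steps proves statement 2.

Finally $0\le r_\star\le\lambda$, so $1-e^{-r_\star}\ge r_\star/(1+\lambda)$. Each step therefore decreases $c_\star$ by at least $(\Delta U-\Delta\tau)/(1+\lambda)$. Statement 3 follows because $c_\star$ stays positive.

For the flow, $\dot c_i=-c_ir_i=-\dot s_i$. ∎

**Proof of Theorem 5.** By Lemma 4, every unused label costs $1+\tau$, and
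$$c_A=X_A+\tau-u_1-u_2,\qquad c_B=X_B+\tau-u_1,\qquad c_C=X_C+\tau-u_2 .$$
Write $\Pi=X_AX_BX_C$. These formulas and conservation of the logit sum give
$$c_A-c_B-c_C=a-\tau,\qquad c_Ac_Bc_C\,(1+\tau)^{m-3}=\Pi .\tag{2}$$

*Lower bound.* There is nothing to prove if $a\le0$. Let $a>0$ and $m>2/a$. While $\tau\le a$ we have $c_A\ge c_B+c_C$, so $A$ is not the cheapest label. When $a-2/m\le\tau\le a-1/m$, we have $c_A\ge1/m$, and (2) gives
$$Z\ge(c_Bc_C)^{-1/2}\ge(m\Pi)^{-1/2}(1+a-2/m)^{(m-3)/2}.$$
Since $\dot\tau\le1/Z$, crossing this interval takes time $\Omega\big(m^{-3/2}(1+a)^{m/2}\big)$. This argument applies to all weights with $w_1+w_2\le1$.

*Upper bound.* Now $w_1=w_2=\frac12$ and $\dot\tau=1/Z$. Before time $T$ we have $p_A\le\frac12$, so
$$\dot z_A=\frac{p_A}2\sum_{j=1}^2\Big(\frac1{p(Y_j)}-1\Big)\ge\frac{p_A}2\sum_{j=1}^2\big(1-p(Y_j)\big)\ge\frac{p_A(1-p_A)}2\ge\frac{p_A}4 .$$
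Thus $\dot c_A\le-\dot\tau/4$, which gives $\tau\le4X_A$ before time $T$. Every cost is then at most $X_i+\tau=O(1)$. All logits are therefore at least $-O(1)$, and conservation of their sum gives $z_A\le O(m)$.

Let $2\varepsilon$ be the initial value of $p(Y_1)p(Y_2)$, so $\varepsilon=\Theta(m^{-2})$. The loss does not increase along the flow, so $p(Y_1),p(Y_2)\ge2\varepsilon$ at all times. We split the time before $T$ into two parts.

- When $p_A\ge\varepsilon$, the nondecreasing logit $z_A$ grows at rate at least $\varepsilon/4$. This part has total length $O(m/\varepsilon)=O(m^3)$.
- When $p_A<\varepsilon$, both $p_B$ and $p_C$ are at least $\varepsilon$, so $c_B,c_C\le1/(\varepsilon Z)$. By (2), $\tau\le a_++2/(\varepsilon Z)$. Hence either $Z\le2m/\varepsilon$ or $\tau\le a_++1/m$. In the second case (2) gives
$$(\varepsilon Z)^2\le\frac1{c_Bc_C}\le\frac{X_A}\Pi\,(1+a_++1/m)^m=O\big((1+a_+)^m\big).$$
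 In both cases $Z=O\big(m^3(1+a_+)^{m/2}\big)$. Since $dt=Z\,d\tau$ and $\tau\le4X_A$, the length of this part satisfies the same bound. ∎

## Appendix B. Proof of Theorem 6(a)

We follow the process until some cost falls below a small constant, and show that this cost belongs to $\star$.

**1. The initialization and a stopping time.** Here $\sigma\to0$. Choose $b\in(b_c,1)$ with $\log(1/b)>\limsup\kappa_m$. A Gaussian tail bound shows that w.h.p. $X_i\ge b$ for all $i\in P$. Since $\sigma\sqrt{\log m}=O(1)$, there is also a constant $b'>0$ such that w.h.p. $X_i\ge b'$ for all $i$. Put
$$\eta=\min\{(b-b_c)/2,\ b'\}.$$

Choose a deterministic sequence $\nu\to0$ that is at least $D^{-1/3}$ and dominates the $o(1)$ terms of Definition 3. If $\nu$ tends to zero slowly enough, Markov's inequality shows that w.h.p. the average of $|X_i-1|+|z_i(0)|$ over each of $\{\star\}$, $P$ and $V$ is at most $\nu$.

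Fix an initialization with all these properties. The mean logit is $o(1)$ at all times, so Jensen's inequality gives $Z\ge m/2$. Let
$$t_0=\Big\lceil\frac{D+1}{\lambda\eta(1-\rho)}\Big\rceil,$$
and let $t_1$ be the minimum of $t_0$ and the first time at which some cost is below $\eta$.

For $t\le t_0$ we have $\tau\le2\lambda t_0/m=O(1)$. Lemma 4 then gives $U=O(1)$ and $\sum_i\xi_i=O(1)$. For $t\le t_1$, all costs are at least $\eta e^{-\lambda}$.

**2. Pool labels receive nearly equal discounts.** Define
$$\ell=1+\tau-\rho U,\qquad d_i=\sum_ju_j(\mathbf 1_{i\in Y_j}-\rho),\qquad d=\max_{i\in P}|d_i| .$$
For $i\in P$, Lemma 4 reads
$$c_i=\ell+(X_i-1)-d_i+\xi_i .\tag{3}$$
Let $t\le t_1$. By the regularity of the set sizes, the average of $d_i$ over $P$ is $O(\nu)$. The average pool cost is therefore $\ell+O(\nu)$, so $\ell$ is bounded below by a positive constant. Also $\ell\le1+\tau=O(1)$. From (3),
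$$\sum_{i\in P}|c_i-\ell|=O\big(D(\nu+d)\big),\qquad\text{and hence}\qquad S_j=\rho D/\ell+O\big(D(\nu+d)\big).$$
By the Cauchy–Schwarz inequality, $S_j\ge(|Y_j|-1)^2/\sum_{i\in P}c_i=\Omega(D)$. Consequently, uniformly in $j$,
$$\frac1{S_j}=O\Big(\frac1D\Big),\qquad\frac1{S_j}=\frac\ell{\rho D}+O\Big(\frac{\nu+d}D\Big).\tag{4}$$

The increment of $d_i$ is $\sum_jw_j(\mathbf 1_{i\in Y_j}-\rho)/S_j$, which is $O(1/D)$. Label $i$ lies in $(\rho+O(\nu))n$ sets, so by (4) the conditional mean of this increment is $O((\nu+d)/D)$.

Apply the maximal Azuma–Hoeffding inequality to the martingale part of each $d_i$, stopped at $t_1\le t_0=O(D)$. With probability at least $1-2D\exp(-\Omega(D^{1/3}))$, all these martingales stay within $D^{-1/3}\le\nu$ of zero. On this event,
$$d(t)\le\nu+\frac{O(1)}D\sum_{t'<t}\big(\nu+d(t')\big)\qquad(t\le t_1).$$
The discrete Gronwall inequality gives $d(t)=O(\nu)$ for all $t\le t_1$.

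**3. The state at time $t_1$.** The logarithm is Lipschitz on any half-line bounded away from zero. By (3), the average of $\log c_i$ over $P$ is $\log\ell+o(1)$. For $i\in V$ we have $c_i=X_i+\tau+\xi_i$, so the average over $V$ is $\log(1+\tau)+o(1)$. Also $|\log c_\star|=O(1)$. Conservation of the logit sum gives
$$\alpha\log\ell+(1-\alpha)\log(1+\tau)=o(1).\tag{5}$$

Before $t_1$, equation (4) gives $|r_\star|\le\Delta U/c_\star=O(1/D)$. By Lemma 4, $\xi_\star=O(1/D)$. Since $c_\star=X_\star+\tau-U+\xi_\star$ is positive,
$$U\le1+\tau+o(1),\qquad\text{and so}\qquad\ell\ge(1-\rho)(1+\tau)-o(1).$$
Combining the second inequality with (5), we obtain
$$1+\tau\le(1-\rho)^{-\alpha}+o(1),\qquad\ell\ge(1-\rho)^{1-\alpha}-o(1)=1-b_c-o(1).\tag{6}$$

**4. The true label is the cheapest.** Before $t_1$ we have $S_j\le(D+1)/\eta$, so each step increases $U$ by at least $\lambda\eta/(D+1)$. If $t_1=t_0$, then $U(t_1)\ge1/(1-\rho)$. But Step 3 gives $U(t_1)\le(1-\rho)^{-\alpha}+o(1)$, and $\alpha<1$. Hence $t_1<t_0$ for large $m$, and some cost is below $\eta$ at time $t_1$.

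By (3) and (6), every pool label then costs at least $b-b_c-o(1)\ge\eta$. Every unused label costs at least $X_i\ge\eta$. Thus $\star$ is the only label with cost below $\eta$, and $T\le t_1=O(D)$. ∎

## Appendix C. Proof of Theorem 6(b)

We need two lemmas. The first is Maurey's argument in the maximum norm.

**Lemma 10.** *Let $R,\gamma>0$ and $N=\lceil8R^2\gamma^{-2}\log(4m)\rceil$. There is a set $\mathcal N\subset\mathbb R^m$ of at most $(n+2)^N$ vectors, depending only on $R$, $\gamma$ and the dataset, with the following property. Every discount vector $s=\sum_ju_j\mathbf 1_{Y_j}-\tau\mathbf 1$ with $u_j\ge0$, $U\le R$ and $0\le\tau\le R$ satisfies $\|s-v\|_\infty\le\gamma$ for some $v\in\mathcal N$.*

*Proof.* Consider the random vector that equals $2R\mathbf 1_{Y_j}$ with probability $u_j/(2R)$, equals $-2R\mathbf 1$ with probability $\tau/(2R)$, and is zero otherwise. Its mean is $s$. By Hoeffding's inequality, the average of $N$ independent copies differs from $s$ by more than $\gamma$ in some coordinate with probability at most $2m\exp(-N\gamma^2/(8R^2))\le\frac12$. So we may take $\mathcal N$ to be the set of averages of $N$ of these $n+2$ vectors, with repetition allowed. ∎

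**Lemma 11.** *Let $A_i\subseteq B_i$ be finitely many pairs of events, independent across $i$, with $\Pr(A_i)\ge2\vartheta\Pr(B_i)$ for some $\vartheta>0$. Let $N_A$ and $N_B$ count the events of each kind that occur. For every $H>0$, with probability at least $1-e^{-H}$,*
$$N_B\le(N_A+H)/\vartheta .$$

*Proof.* Since $1-e^{-\vartheta}\le\vartheta$ and $1-e^{-1}\ge\frac12$,
$$\mathbb E\exp(\vartheta\mathbf 1_{B_i}-\mathbf 1_{A_i})=1+e^\vartheta\big[(1-e^{-\vartheta})\Pr(B_i)-(1-e^{-1})\Pr(A_i)\big]\le1 .$$
Multiply over $i$ and apply Markov's inequality. ∎

The proof of the theorem has five steps:

1. We choose constants, including two clock values $\tau_1<\tau_2$.
2. We record properties of the initialization.
3. We show that $\star$ is not the cheapest label while $\tau\le\tau_2$.
4. We show that during this period few labels can lose most of their cost.
5. We deduce that $Z\ge\exp(m^{1-o(1)})$ while $\tau_1\le\tau\le\tau_2$.

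Fix $\varepsilon>0$. It suffices to bound the failure probability by $\varepsilon+o(1)$ along every subsequence on which $\sigma$ converges, say to $\sigma_\infty$. For large $m$ we have $\sigma\ge\kappa_c/\sqrt{2\log m}$.

Write $X_i=e^{-\sigma g_i}$ with $g_i$ standard normal, and let $X$ have the same law. Let $Q(h)=\Pr(g_i\ge h)$. For a constant $b>0$, put
$$\psi(y)=-\log\max\{1-b/y,\ 1-e^{-\sigma}\}.$$
Then
$$0\le\psi\le\psi_{\max}:=-\log(1-e^{-\sigma})\le\log(1+1/\sigma)=O(\log\log m).$$

**1. Constants.** There are positive constants $b_0<b$, $x_-<x_+$, $\tau_1<\tau_2$, $\beta<1$ and $\zeta$ such that, for large $m$:

- (C1) $\Pr(x_-\le X\le x_+)\ge1-\varepsilon$;
- (C2) $\Pr(X\le b_0)\ge D^{\beta-1}$;
- (C3) $(1-\rho)\tau_2<\rho x_--b$;
- (C4) $(1-\alpha)\log(1+\tau_1)-\alpha\,\mathbb E\psi(X)\ge3\zeta$, and $\mathbb E\psi(X)=O(1)$.

*Case $\sigma_\infty=0$.* Choose $b_0<b<b_c$ with $\log(1/b_0)<\liminf\kappa_m$. For some constant $q<1$,
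$$\Pr(X\le b_0)\ge Q\big(q\sqrt{2\log D}\big)=D^{-q^2-o(1)},$$
which gives (C2).

Next, $X\to1$ in probability, and $\psi(X)\le-\log(1-\sqrt b)$ when $X\ge\sqrt b$. The event $X<\sqrt b$ contributes at most $\log(1+1/\sigma)\exp(-(\log b)^2/(8\sigma^2))=o(1)$ to $\mathbb E\psi(X)$. Hence $\mathbb E\psi(X)\to-\log(1-b)$.

Put $\bar\tau=(\rho-b)/(1-\rho)$, which is positive because $b<b_c\le\rho$. Then
$$(1-\alpha)\log(1+\bar\tau)+\alpha\log(1-b)=\log\frac{1-b}{1-b_c}>0 .$$
Taking $\tau_1<\tau_2<\bar\tau$ close to $\bar\tau$ gives (C4). Taking $x_-<1<x_+$ close to $1$ then gives (C1) and (C3).

*Case $\sigma_\infty>0$.* Choose $x_\pm$ to satisfy (C1), and put $\tau_2=\rho x_-/2$ and $\tau_1=\tau_2/2$. Now $\psi$ is uniformly bounded, so $\lim_m\mathbb E\psi(X)$ tends to zero as $b\to0$, by dominated convergence. Any sufficiently small $b$ therefore gives (C3) and (C4). With $b_0=b/2$, the probability in (C2) is bounded away from zero, so we can take $\beta=\frac12$.

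**2. The initialization.** Put $L=2\sqrt{\log m}$ and $J=\{i\in P:X_i\le b_0\}$. With probability at least $1-\varepsilon-o(1)$, all of the following hold:

- (E1) $x_-\le X_\star\le x_+$, all $|g_i|\le L$, and the mean logit is at least $-\log2$;
- (E2) $|J|\ge D^\beta/2$, and $|Y_j\cap J|\ge(\rho-o(1))|J|$ uniformly in $j$;
- (E3) $\sum_{i\in V}\log(1+\tau_1/X_i)-\sum_{i\in P}\psi(X_i)\ge2\zeta m$.

Property (E1) follows from (C1) and Gaussian tail bounds. For (E2), the counts $|J|$ and $|Y_j\cap J|$ are binomial, with means at least $m^{\Omega(1)}$ by (C2). Chernoff's bound and a union bound over the $m^{O(1)}$ label sets apply.

For (E3), the function $z\mapsto\log(1+\tau_1e^z)$ is convex and $1$-Lipschitz. Each term of the first sum therefore has mean at least $\log(1+\tau_1)$ and variance at most $\sigma^2$. Each term of the second has variance at most $\psi_{\max}^2$. Now use (C4) and Chebyshev's inequality.

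Consider an arbitrary sequence of mass updates of size at most $\lambda$. Call a time *early* if $\tau\le\tau_2$, and put $R=\tau_2+(1+\lambda)x_+$. At early times, Lemma 4 gives
$$\tau\le U\le R,\qquad\sum_i\xi_i\le KR .\tag{7}$$
By (E1) and Jensen's inequality, $Z\ge m/2$ at all times.

**3. The true label is not the cheapest at an early time.** Average the cost identity over $J$. By (E2),
$$\min_{i\in J}c_i\le b+\tau-\sum_ju_j\frac{|Y_j\cap J|}{|J|}+\frac{KU}{|J|}\le b+\tau-\rho'U,$$
where $\rho'=\rho-o(1)\in(0,1)$ does not depend on the updates. If $\star$ were the cheapest label, then
$$\rho'(X_\star+\tau-U)\le\rho'c_\star\le c_\star\le b+\tau-\rho'U .$$
This implies $\rho'x_--b\le(1-\rho')\tau_2$, which contradicts (C3) for large $m$.

**4. Few labels have large discounts.** Call a pool label a *leader* if $s_i\ge e^{-\sigma}X_i$. We show that, outside a further event of probability at most $2/m$, every sequence of updates satisfies at every early time
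$$\#\{\text{leaders}\}\le m^{o(1)},\qquad\#\{i\in P:s_i>b\}\le m^{1-\beta+o(1)} .\tag{8}$$

Put $x_0=e^{-\sigma(L+2)}$ and $\gamma=x_0(1-e^{-\sigma})/2$. The upper and lower bounds on $\sigma$ give $1/\gamma=m^{o(1)}$. Also $\gamma\le\sigma e^{-\sigma L}\le1/L$, so $\gamma\to0$.

Take the net $\mathcal N$ of Lemma 10, which does not depend on the initialization. Let $H=\log(m|\mathcal N|)$, so $H\le m^{o(1)}$. For every $v\in\mathcal N$ we apply Lemma 11 to two families of events.

*First family.* For $i\in P$ with $v_i\ge x_0$, take
$$A_i=\{X_i\le e^{-\sigma}v_i\},\qquad B_i=\{X_i\le e^{2\sigma}v_i\}.$$
Write $v_i=e^{-\sigma h}$, where $h\le L+2$. Log-concavity of $Q$ and the standard Gaussian tail estimates give
$$\frac{\Pr(A_i)}{\Pr(B_i)}=\frac{Q(h+1)}{Q(h-2)}\ge\frac{Q(L+3)}{Q(L)}=e^{-O(L)} .$$
So we may take $\vartheta=m^{-o(1)}$.

*Second family.* For $i\in P$ with $v_i>b-\gamma$, take $A_i=\{X_i\le b_0\}$ and let $B_i$ be the sure event. By (C2) we may take $\vartheta=D^{\beta-1}/2$.

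With probability at least $1-2/m$, the conclusion of Lemma 11 holds for both families and all $v\in\mathcal N$. This event depends only on the initialization. Assume that it occurs.

At an early time, use (7) and Lemma 10 to choose $v\in\mathcal N$ with $\|s-v\|_\infty\le\gamma$. In both families, $A_i$ implies $X_i\le v_i-2\gamma$. In the first this is because $v_i(1-e^{-\sigma})\ge2\gamma$. In the second it is because $b_0\le b-3\gamma$ for large $m$.

Since $c_i>0$, each label for which $A_i$ occurs has $\xi_i>s_i-X_i\ge\gamma$. By (7), both families therefore have
$$N_A\le KR/\gamma=m^{o(1)} .$$
It follows that $N_B\le m^{o(1)}$ in the first family and $N_B\le m^{1-\beta+o(1)}$ in the second.

Every pool label with $s_i>b$ belongs to the second family, which proves the second bound in (8). For the first bound, note that $(e^\sigma-1)x_0\ge\gamma$. By (E1), a leader has $s_i\ge e^{-\sigma(L+1)}=e^\sigma x_0$, and hence $v_i\ge x_0$. Moreover,
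$$X_i\le e^\sigma s_i\le e^\sigma(v_i+\gamma)\le e^{2\sigma}v_i .$$
So every leader is counted by $N_B$ in the first family. This proves (8).

**5. The clock almost stops.** Suppose that $\tau_1\le\tau\le\tau_2$. The *gain* of label $i$ is $z_i-z_i(0)=\log(X_i/c_i)$, and the gains sum to zero. From $c_i\ge X_i-s_i$ we obtain two bounds:

- An unused label has gain at most $-\log(1+\tau_1/X_i)$.
- A pool label that is not a leader has gain at most $\psi_{\max}$. If also $s_i\le b$, its gain is at most $\psi(X_i)$.

By (E3), (8) and $\psi\ge0$, the leaders and $\star$ together have gain at least
$$2\zeta m-m^{1-\beta+o(1)}\psi_{\max}\ge\zeta m .$$
There are at most $m^{o(1)}$ of these labels, and their initial logits are at least $-\sigma L$. One of them therefore has logit at least $m^{1-o(1)}$. Hence
$$Z\ge Z_0=\exp(m^{1-o(1)}),$$
where $Z_0$ does not depend on the updates.

Every step advances the clock by at most $2\lambda/m$. A step that starts with $\tau\in[\tau_1,\tau_2]$ advances it by at most $\lambda/Z_0$. By Step 3, the clock must exceed $\tau_2$ at time $T$, if $T$ is finite. Therefore
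$$T\ge\Big(\tau_2-\tau_1-\frac{2\lambda}m\Big)\frac{Z_0}\lambda\ge\exp(m^{1-\delta})$$
for large $m$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## Appendix D. Proof of Theorem 8

**NLL-loss.** Before time $T$ we have $p_\star\le\frac12$, so
$$\frac1n\sum_j\Big(\frac1{p(Y_j)}-1\Big)\ge\frac1n\sum_j\big(1-p(Y_j)\big)\ge\omega(1-p_\star)\ge\frac\omega2 .$$
Thus $\Delta U-\Delta\tau\ge\omega\,\Delta\tau/2$. By Lemma 4, $\tau\le2(1+\lambda)e^B/\omega$ at every finite time $t\le T$.

Since $c_i\le X_i+\tau+KU$, the clock and all costs are then at most $R=Ce^B/\omega$, where $C$ depends only on $\lambda$. Every logit is at least $-\log R$, and the logits sum to at most $mB$. Hence $Z\le me^{mB}R^{m-1}$. Each step advances the clock by $\lambda/Z$, so $t\le(m/\lambda)(e^BR)^m$. This proves statement 1.

**Libra-loss.** One step changes $z_i$ by
$$\frac\lambda n\sum_j\Big(\frac{\mathbf 1_{i\in Y_j}}{|Y_j|}-\frac{\mathbf 1_{i\notin Y_j}\,p_i}{1-p(Y_j)}\Big).$$
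A sample that contains $i$ does not change the gap $z_\star-z_i$. A sample that misses $i$ increases it by at least $\lambda/(nk)$. Each gap therefore grows by at least $\lambda\omega/k$ per step. It starts at $-2B$ or above, which proves statement 2.

**Damped Libra-loss.** The $j$th summand is now multiplied by $1-p(Y_j)$, so the gaps are still nondecreasing. At each step before $T$, some label $i\ne\star$ has maximal probability. Its gap is nonpositive, and $1-p(Y_j)\ge p_i\ge1/m$ whenever $i\notin Y_j$. The step therefore increases this gap by at least $\lambda\omega/(km)$. Each label can play this role at most $1+2Bkm/(\lambda\omega)$ times, which proves statement 3. ∎
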